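# Minimax Estimation of the Means in Poisson Log-Linear and Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimax risk, over the whole parameter space, for the cell means of a $d$-dimensional Poisson log-linear model under the normalized squared error loss. In decomposable graphical models it equals $d$ and is attained by an explicit generalized Bayes estimator. In every log-linear model it is at most a constant times $d\log(2d)$, whatever the design and the number of cells, although the maximum likelihood estimator can have unbounded risk. No bound linear in $d$ is possible: there are graphical models whose minimax risk is at least a constant times $d\log\log d$. As a consequence of the upper bound, every $d$-dimensional exponential family can be estimated from $n$ observations with chi-square risk $O(d\log(2d)/n)$, without regularity conditions.

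*Keywords and phrases*: admissibility, chi-square divergence, contingency table, decomposable model, exponential family, log-linear model, minimax risk.

## 1 Introduction

This paper asks how well the means of a Poisson contingency table can be estimated in the worst case when they obey a log-linear model. Let $\mathcal I$ be a finite set of cells. Each cell has a known weight $h(i)>0$ and a known design vector $a(i)$, and the design vectors span $\mathbb R^d$. The frequencies $x(i)$ are independent with

$$x(i)\sim \mathrm{Po}(\lambda(i)),\qquad \lambda(i)=\lambda_\theta(i)=h(i)e^{\theta\cdot a(i)},\qquad \theta\in\mathbb R^d. \tag{1}$$

We write $x^+=\sum_i x(i)$ and $\lambda^+=\sum_i\lambda(i)$. In a graphical model $\mathcal I$ is the product of the sets of levels of the vertices, each having at least two levels, and $\log\lambda(i)$ is an arbitrary sum of functions of the marginal cells $i_C$ of the cliques $C$.

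The loss, the risk and the minimax risk are

$$\mathrm L(\lambda,\hat\lambda)=\sum_{i\in\mathcal I}\frac{(\hat\lambda(i)-\lambda(i))^2}{\lambda(i)},\qquad \mathrm R(\theta,\hat\lambda)=\mathrm E\,\mathrm L(\lambda_\theta,\hat\lambda),\qquad \mathrm R^*=\inf_{\hat\lambda}\sup_\theta \mathrm R(\theta,\hat\lambda). \tag{2}$$

As usual in shrinkage estimation, $\hat\lambda$ need not lie in the model. Classical asymptotics suggest a risk of $d$ when all the means are large. They say nothing about sparse tables, where a positive estimate of a very small mean is heavily penalized. It is not even clear that $\mathrm R^*$ is bounded by a function of $d$.

In the saturated model $x$ is minimax and $\mathrm R^*=|\mathcal I|=d$. Clevenson and Zidek [3] and Ghosh and Parsian [7] found Bayes minimax estimators for that model, and Hamura and Kubokawa [8] treated unbalanced sample sizes. Hara and Takemura [9], [10] improved on the maximum likelihood estimator (MLE) in multiplicative and decomposable models. In [11], which is our starting point, they obtained admissible Bayes improvements. That paper does not determine the minimax risk, and its method depends on the closed form of the MLE.

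For arbitrary designs the closest result that we know concerns a weaker loss. Baraud and Chen [2], using the $\rho$-estimators of Baraud, Birgé and Sart [1], bound a squared Hellinger-type risk by a constant times $d\{1+\log(|\mathcal I|/d)\}$. Such a bound does not control (2). Work on chi-square estimation of discrete distributions, such as Louati [15], treats the saturated model with the estimate in the denominator.

We prove the following three results, in which $c$ denotes positive absolute constants.

- Every decomposable graphical model has $\mathrm R^*=d$ (Theorem 3.1).
- Every model (1) has $\mathrm R^*\le c\,d\log(2d)$ (Theorem 4.1).
- For every large $d$, some graphical model of dimension at most $d$ has $\mathrm R^*\ge c\,d\log\log d$ (Theorem 5.1).

Thus the dimension alone controls the worst-case risk, but without decomposability the risk per parameter is unbounded. The estimator of Theorem 4.1 comes from a minimax theorem and is not explicit. We leave open the exact worst-case order between $d\log\log d$ and $d\log d$.

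Section 2 collects preliminary facts and Section 3 treats decomposable models. Section 4 proves the general upper bound and extends it to exponential families on arbitrary sample spaces. Section 5 gives the lower bound.

## 2 Preliminary facts

We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$.

### 2.1 Bayes risks and the minimax risk

**Lemma 2.1.** *Let $\Theta\subset\mathbb R^d$ be nonempty. If every finitely supported prior on $\Theta$ has Bayes risk at most $r$, then some estimator is admissible on $\Theta$ and has risk at most $r$ throughout $\Theta$.*

*Proof.* Fix $\theta_0\in\Theta$. The estimators with finite risk at $\theta_0$ form a Hilbert space, in which $\mathrm R(\theta_0,\cdot)$ is the squared distance from $\lambda_{\theta_0}$. Each $\mathrm R(\theta,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous. Its sublevel sets are therefore weakly closed, and they are weakly compact for $\theta=\theta_0$.

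Let $F\subset\Theta$ be finite with $\theta_0\in F$, and let $\eta>0$. Some estimator has risk at most $r+\eta$ on $F$. Otherwise the separating hyperplane theorem gives a prior on $F$ under which every estimator with finite risks on $F$ has average risk at least $r+\eta$. This is contradicted by truncating the Bayes estimator at $k\min_{\theta\in F}\lambda_\theta$ and letting $k\to\infty$.

By compactness the closed convex set of estimators with risk at most $r$ on $\Theta$ is nonempty. Its unique minimizer of $\mathrm R(\theta_0,\cdot)$ is admissible. □

**Lemma 2.2.** *If the model is closed under multiplication of $\lambda$ by positive constants, then $\mathrm R^*\ge d$.*

*Proof.* A table with mean $n\lambda_\theta$ is the sum of $n$ independent tables with mean $\lambda_\theta$. Each has Fisher information $\Sigma=\sum_i\lambda_0(i)a(i)a(i)^\top$ at $\theta=0$. Apply the local asymptotic minimax theorem ([18], Theorem 8.11) to the estimand $\lambda_\theta$ and the loss $z\mapsto\sum_i z(i)^2/\lambda_0(i)$. Since $\lambda_\theta/\lambda_0\to1$ in shrinking neighborhoods of $0$, it gives $\mathrm R^*\ge\sum_i\lambda_0(i)\,a(i)^\top\Sigma^{-1}a(i)=d$. □

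### 2.2 Hellinger distance, entropy and design vectors

For probability measures put $\rho(P,Q)=\int\sqrt{dP\,dQ}$ and $H(P,Q)^2=2-2\rho(P,Q)$. The distance $H$ bounds the total variation distance, and $H^2$ is subadditive over products. We also have

$$1-\rho^2\le H^2\le2(1-\rho^2),\qquad H(P,Q)^2\le2\mathrm E_P(f-1)^2\quad\text{if } dQ\propto f^2dP,\ f\ge0. \tag{3}$$

The last inequality holds because $1-\rho^2=\min_b \mathrm E_P(bf-1)^2$.

Let $\mathrm{Ent}$ denote the Shannon entropy. Comparison with the weights $(1+|k|)^{-2}$ shows that an integer-valued variable $K$ satisfies

$$\mathrm{Ent}(K)\le1+2\mathrm E\log(1+|K|). \tag{4}$$

Throughout, $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ is a vector of independent uniform signs. The first part of the next lemma is a form of the selection inequality of Russo and Zou [16].

**Lemma 2.3.** *Let $Y$ take finitely many values, and be defined jointly with the other variables below.*

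(i) *If $\mathrm Ee^{X_y}\le1$ for every $y$, then $\mathrm EX_Y\le\mathrm{Ent}(Y)$.*

(ii) *For functions $f_j$ with values in $[0,1]$,*

$$\mathrm E\sum_jf_j(Y,\epsilon_j)\le8\,\mathrm E\sum_jf_j(Y,-\epsilon_j)+8\,\mathrm{Ent}(Y).$$

*Proof.* Let $p$ be the probability function of $Y$. Jensen's inequality gives $\mathrm E[X_Y+\log p(Y)]\le\log\sum_yp(y)\mathrm Ee^{X_y}\le0$, which is (i). Since $e^f\le1+(e-1)f$ on $[0,1]$, (i) applies to

$$X_y=\sum_j\Big[f_j(y,\epsilon_j)-\tfrac{e-1}2\{f_j(y,1)+f_j(y,-1)\}\Big].$$

This gives (ii), because $(3-e)/2>1/8$. □

We need two standard geometric facts. First, $N$ affine functions on $\mathbb R^d$ produce at most $(2N+1)^d$ sign vectors in $\{-,0,+\}^N$. Second, a finite set of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. To see this, take a basis of maximal volume and use Cramer's rule. We call it an Auerbach basis.

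Let $g(z)=\max(-1,\min(z,1))$. For fixed $a_1,\dots,a_n\in\mathbb R^d$ and an integer $k\ge1$ define

$$U_k=\Big\{u:\sum_jg(u\cdot a_j)^2\le k\Big\},\qquad O_k=\{j:|u\cdot a_j|>1\text{ for some }u\in U_k\}.$$

Let $\xi_k$ be the orthogonal projection of $(\epsilon_j)_{j\notin O_k}$ on the space $\mathcal L_k=\{(u\cdot a_j)_{j\notin O_k}:u\in\mathbb R^d\}$. By these definitions,

$$\sum_{j\notin O_k}\epsilon_ja_j=\sum_{j\notin O_k}\xi_{kj}a_j,\qquad \sum_{j\notin O_k}(u\cdot a_j)^2\le k\quad(u\in U_k). \tag{5}$$

**Lemma 2.4.** *We have $\sum_j\sup_{u\in U_k}g(u\cdot a_j)^2\le d^2k$, and hence $|O_k|\le d^2k$. For a random index $K$ with finitely many values, $\mathrm E|\xi_K|^2\le2d+4\,\mathrm{Ent}(K)$.*

*Proof.* Take an Auerbach basis $(u_l)$ of a finite set $F\subset U_k$. Every $u\in F$ satisfies $|g(u\cdot a_j)|\le\sum_l|g(u_l\cdot a_j)|$. The Cauchy–Schwarz inequality gives $\sum_j\max_{u\in F}g(u\cdot a_j)^2\le d^2k$. Since $F$ is arbitrary, the first claim follows.

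For an independent standard normal vector $G$ in $\mathcal L_k$,

$$\mathrm Ee^{|\xi_k|^2/4}=\mathrm Ee^{G\cdot\epsilon/\sqrt2}\le\mathrm Ee^{|G|^2/4}\le2^{d/2}.$$

The last claim now follows from Lemma 2.3 (i). □

## 3 The minimax risk in decomposable models

For a set $V$ of vertices let $I_V$ be the number of marginal cells and $x(i_V)$ the marginal frequency, with $I_\emptyset=1$ and $x(i_\emptyset)=x^+$. Let $C_1,\dots,C_K$ be complete sets of a chordal graph which include all its cliques. Put $V_k=C_1\cup\dots\cup C_k$, $V_0=\emptyset$, $S_k=C_k\cap V_{k-1}$ and $R_k=C_k\setminus S_k$. We assume that every $R_k$ is nonempty and that every $S_k$ with $k\ge2$ lies in an earlier $C_l$. A perfect sequence of the cliques is an example. The dimension is $d=1+\sum_kI_{S_k}(I_{R_k}-1)$.

With the convention $0/0=0$, define the following functions of $i_{V_k}$:

$$u_k=x^+\prod_{l\le k}\frac{x(i_{C_l})}{x(i_{S_l})},\qquad r_k=\prod_{l\le k}\frac{x(i_{S_l})}{x(i_{S_l})+I_{R_l}-1}.$$

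Then $u_K$ is the MLE, and $u_k$ has the same $C_l$-marginals as $x$ for $l\le k$ (Lauritzen [12]).

**Theorem 3.1.** *In a decomposable graphical model $\mathrm R^*=d$, and the estimator $u_Kr_K$ is minimax. The MLE is not minimax unless the graph is complete.*

*Proof.* Let $u_k^+$ and $r_k^+$ be obtained by adding one to every frequency in the formulas for $u_k$ and $r_k$. Since $x(i_{C_l})\le x(i_{S_l})$, we have $u_k^+\ge u_k$ and $r_k^+\ge r_k$.

We use the identity of Hara and Takemura ([10]; [11], Lemma 2.1). If an integrable function $f$ of the clique marginals vanishes whenever $x(i_C)=0$ for some clique $C$, then $\mathrm E[f(x)/\lambda(i)]=\mathrm E[f(x+e_i)/u_K^+(i)]$, where $e_i$ is one observation in cell $i$. Taking $f=(u_Kr_K)^2$ shows that the risk is $\mathrm ED_K$, where

$$D_k=x^++\sum_{i_{V_k}}\big\{u_k^+(r_k^+)^2-2u_kr_k\big\},\qquad D_0=1.$$

Write $s=x(i_{S_k})$ and $I=I_{R_k}\ge2$. Summation over $i_{R_k}$ gives

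$$D_k-D_{k-1}=(I-1)\sum_{i_{V_{k-1}}}\left\{\frac{2u_{k-1}r_{k-1}}{s+I-1}-\frac{u_{k-1}^+(r_{k-1}^+)^2}{s+I}\right\}.$$

Dropping the superscripts and maximizing the resulting quadratic in $r_{k-1}$, we obtain

$$D_k-D_{k-1}\le(I-1)\sum_{i_{V_{k-1}}}\frac{u_{k-1}(s+I)}{(s+I-1)^2}=(I-1)\sum_{i_{S_k}}\frac{s(s+I)}{(s+I-1)^2}\le(I-1)I_{S_k}.$$

Hence $D_K\le d$, and Lemma 2.2 gives minimaxity.

When the table consists of one observation in cell $i$, the MLE equals $1$ in that cell. Its risk is thus at least $e^{-\lambda^+}\sum_i(1-\lambda(i))^2$, which tends to $|\mathcal I|$ as $\lambda^+\to0$. This exceeds $d$ unless the graph is complete. □

**Remark 3.1.** Placing the first separator, if it is nonempty, before a perfect sequence of the cliques makes $u_Kr_K$ the generalized Bayes estimator (13) of [11] with $\Psi(x)=x$. Corollary 6.1 of [11] states that it is admissible, and Theorem 3.1 adds that it is minimax. For the model simulated in [11], the minimax risk is $51$ and the maximum risk of the MLE is at least $243$.

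## 4 An upper bound for general log-linear models

**Theorem 4.1.** *There is an absolute constant $c$ such that every model (1) has an admissible estimator $\hat\lambda$ with*

$$\sup_{\theta\in\mathbb R^d}\mathrm R(\theta,\hat\lambda)\le c\,d\log(2d).$$

The Bayes risk under (2) depends on how the posterior changes when one observation is subtracted from a cell, even an empty cell. The effect of adding an observation is much easier to bound. We compare the two by splitting a doubled sample with random signs. Measuring information about such signs is also the approach of Steinke and Zakynthinou [17] to generalization bounds.

### 4.1 An inequality on the discrete cube

Let $\nu$ be a nonzero finite measure on $\mathbb R^d$ with finite support. Put $Z(t)=\int e^{\theta\cdot t}d\nu$ and $d\pi_t=e^{\theta\cdot t}d\nu/Z(t)$. Write $\mathrm E_t$ for expectation under $\pi_t$, and $H(s,t)$ for $H(\pi_s,\pi_t)$. For fixed $t_0,a_1,\dots,a_n\in\mathbb R^d$ define

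$$T=T(\epsilon)=t_0+\frac12\sum_j\epsilon_ja_j,\qquad J(\gamma)=\mathrm E\sum_jH(T,T-\gamma\epsilon_ja_j)^2.$$

Thus $J(1)$ measures steps along the edges of the cube, and $J(-1)$ measures the opposite steps, which leave it.

**Proposition 4.1.** $J(-1)\lesssim J(1)+d\log(2d)$.

Four lemmas are needed. Let $\beta=(\sqrt5-1)/2$, so that $\beta(1+\beta)=1$, and introduce the seminorm

$$\|v\|_t=\inf\{s>0:\mathrm E_t\exp(|v\cdot(\theta-\mathrm E_t\theta)|/s)\le2\}.$$

**Lemma 4.1.** *If $\|t'-t\|_t\le\eta\le1/3$, then for every $v$,*

$$H(t',t'+\beta v)^2\lesssim H(t,t+v)^2+\eta\min(1,\|v\|_t^2).$$

*Proof.* All expectations and $L^p$ norms refer to $\pi_t$. If $ps\le1$, convexity gives $e^{|W|}-1\le ps(e^{|W|/(ps)}-1)$. Hence, for $p\ge1$,

$$\mathrm Ee^{|W|/s}\le4,\quad ps\le1\quad\Longrightarrow\quad\|e^{|W|}-1\|_{L^p}\le4ps. \tag{6}$$

Let $X=d\pi_{t+v}/d\pi_t$, $Q=(X^{\beta/2}-1)^2$ and $V=(t'-t)\cdot(\theta-\mathrm E\theta)$. Jensen's inequality gives $d\pi_{t'}/d\pi_t\le e^V$. By (3) and Hölder's inequality,

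$$\tfrac12H(t',t'+\beta v)^2\le\mathrm E[Qe^V]\le\mathrm EQ+\|Q\|_{L^{3/2}}\|e^{|V|}-1\|_{L^3}.$$

Here $\mathrm EQ\le\mathrm E(X^{1/2}-1)^2=H(t,t+v)^2$, and the last factor is at most $12\eta$ by (6).

Since $3\beta/2<1$, we have $Q^{3/2}\le1+X$, so $\|Q\|_{L^{3/2}}\le2$. Now suppose $\|v\|_t\le s\le1/4$ with $s>0$, and put $W=v\cdot(\theta-\mathrm E\theta)$. Then $\log X=W-\log\mathrm Ee^W$ and $0\le\log\mathrm Ee^W\le s\log2$. Therefore $\mathrm Ee^{|\log X|/s}\le4$, and (6) yields

$$\|Q\|_{L^{3/2}}\le\|e^{|\log X|}-1\|_{L^4}^2\lesssim s^2.$$

Thus $\|Q\|_{L^{3/2}}\lesssim\min(1,\|v\|_t^2)$ in all cases. □

The next lemma turns one-sided exponential moments into two-sided ones for most $j$, with a polynomial loss.

**Lemma 4.2.** *If the set $O\subset\{1,\dots,n\}$ is a function of $\epsilon$, then*

$$\mathrm E\,\#\{j\in O:\|a_j\|_T>12|O|^2\}\lesssim J(1)+\mathrm{Ent}(O)+d\,\mathrm E\log(2+|O|).$$

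*Proof.* Fix $\epsilon$ with $m=|O|\ge1$. Let $w_j=-\epsilon_ja_j$, $X_j=d\pi_{T+w_j}/d\pi_T$ and $D=\sum_{j\in O}H(T,T+w_j)^2$. There is a point $\theta_0$ in the support of $\nu$ with $\sum_{j\in O}(X_j(\theta_0)^{1/2}-1)^2\le D$. Call $j\in O$ good if $X_j(\theta_0)\ge1/4$, and bad otherwise. At most $4D$ indices are bad. A good index satisfies

$$\mathrm E_Te^{w_j\cdot(\theta-\theta_0)}=1/X_j(\theta_0)\le4.$$

Let $\mathcal P=\{u:w_j\cdot u\le1\text{ for all good }j\}$. Let $M(\theta)$ be the maximum of $1$ and the numbers $w_j\cdot(\theta-\theta_0)$ for good $j$. Then $(\theta-\theta_0)/M\in\mathcal P$ and $\mathrm E_Te^M\le7m$.

Let $A$ be the set of good $j$ for which some $u_j\in\mathcal P$ has $w_j\cdot u_j<-2m$. A good index outside $A$ satisfies

$$|w_j\cdot(\theta-\mathrm E_T\theta)|\le2m(M+\mathrm E_TM).$$

Since $\mathrm E_Te^{M+\mathrm E_TM}\le(7m)^2\le2^{6m}$, Jensen's inequality gives $\|a_j\|_T\le12m^2$ for such an index.

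It remains to count $A$. The vector $u=m^{-1}\sum_{j\in A}u_j$ belongs to $\mathcal P$ and satisfies $w_j\cdot u<-1$ for all $j\in A$. Let $\sigma_j$ be the sign of $u\cdot a_j$ if $j\in O$ and $|u\cdot a_j|>1$, and let $\sigma_j=0$ otherwise. Then $\sigma_j=\epsilon_j$ on $A$, while $\sigma_j=-\epsilon_j$ only for bad $j$.

Set $\sigma=0$ when $O$ is empty. Given $O$, the vector $\sigma$ has at most $(4m+1)^d$ possible values. Lemma 2.3 (ii) with $f_j(\sigma,s)=1\{\sigma_j=s\}$ now gives

$$\mathrm E|A|\le32J(1)+8\,\mathrm{Ent}(O)+8d\,\mathrm E\log(4|O|+1).\qquad\square$$

Let $\mathcal B_t=\{u:|u\cdot v|\le\|v\|_t\text{ for all }v\}$, so that $\|v\|_t=\sup_{u\in\mathcal B_t}u\cdot v$. Let $K=K(\epsilon)$ be the least positive integer with $\mathcal B_T\subset U_K$. By Lemma 2.4,

$$\sum_j\min(1,\|a_j\|_T^2)\le d^2K. \tag{7}$$

The following bound removes the dependence on $n$.

**Lemma 4.3.** $d\,\mathrm E\log(2dK)\lesssim J(1)+d\log(2d)$.

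*Proof.* Fix an integer $m\ge2$. Assign the indices to $m$ blocks, independently and uniformly, and let $b_l$ be the sum of $\epsilon_ja_j$ over block $l$.

Expand the vector $\sqrt{\pi_T}$ as $\sum_S\phi_S\prod_{j\in S}\epsilon_j$. Reversing the signs in a fixed set $A$ changes it, in mean square, by $4\sum_{|S\cap A|\text{ odd}}|\phi_S|^2$. This is at most the sum of the same quantities for the single elements of $A$. Hence

$$\mathrm E\sum_lH(T,T-b_l)^2\le J(1).$$

We may generate $\epsilon_j$ as the product of an individual sign and an independent sign attached to its block. Conditionally on the blocks and the individual signs, $T$ has the original form, with $m$ vectors and $m$ signs. Lemma 4.2, applied to all $m$ indices, gives

$$\Pr(\|b_1\|_T>r)\lesssim\frac{J(1)+d\log(2+m)}m,\qquad r=12m^2. \tag{8}$$

We next use characteristic functions, as in Esseen [6]. Fix $\epsilon$ with $\Pr(\|b_1\|_T>r\mid\epsilon)\le0.1$, and let $u\in\mathcal B_T$. For $0\le s\le1/(2r)$, the conditional characteristic function of $u\cdot b_1$ at $s$ has real part at least $0.9\cos(1/2)-0.1>e^{-1/2}$. Its squared modulus is

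$$\prod_j\Big[1-\tfrac2m\big(1-\tfrac1m\big)\{1-\cos(su\cdot a_j)\}\Big]\le\exp\Big[-\tfrac1m\sum_j\{1-\cos(su\cdot a_j)\}\Big].$$

So the last sum is at most $m$. Average over $s$ and use $1-(\sin z)/z\ge\min(1,z^2)/7$. This gives $\sum_jg(u\cdot a_j)^2\le28r^2m$, and therefore $K\le4032m^5$.

By (8) and Markov's inequality, $\Pr(K>4032m^5)\lesssim(J(1)+d)/\sqrt m$ for every $m\ge2$. Integrating this tail gives $\mathrm E\log K\lesssim\log(2d+J(1))$. Finally, $d\log(2d+J(1))\le d\log(2d)+J(1)$. □

**Lemma 4.4.** *There is a function $Y$ of $\epsilon$ with $\mathrm{Ent}(Y)\lesssim J(1)+d\log(2d)$ such that $Y(\epsilon')=Y(\epsilon)$ implies*

$$\|T(\epsilon')-T(\epsilon)\|_{T(\epsilon)}\le\frac1{3d^2K(\epsilon)}.$$

*Proof.* Put $m=d^2K$, $r=12m^2$ and $\tau=1/(3mdr)$. Let $N=\{j\in O_K:\|a_j\|_T\le r\}$, and let $B\subset N$ index an Auerbach basis of $\{a_j:j\in N\}$. Let $N'$ be the set of $j\in O_K$ for which $a_j=\sum_{l\in B}c_{jl}a_l$ with all $|c_{jl}|\le1$. Then $N\subset N'$, and $N'$ is determined by $K$ and $B$. Let $Y$ record:

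1. $K$ and $B$;
2. the signs $\epsilon_j$ for $j\in O_K\setminus N'$;
3. the integer parts of $\tau^{-1}\sum_{j\in N'}\epsilon_jc_{jl}$ for $l\in B$;
4. the integer parts of the coordinates of $\tau^{-1}\xi_K$ in a fixed orthonormal basis of $\mathcal L_K$.

Since $|O_K|\le m$, items 1 and 3 have entropy $\lesssim d\,\mathrm E\log(2dK)$. By (4) and Lemma 2.4, the entropy of item 4 is

$$\lesssim d\,\mathrm E\log(1/\tau)+\mathrm E|\xi_K|^2\lesssim d\,\mathrm E\log(2dK).$$

Given item 1, item 2 has entropy at most $\mathrm E|O_K\setminus N|$. By Lemma 4.2 this is $\lesssim J(1)+d\,\mathrm E\log(2dK)$. Lemma 4.3 now gives the bound on $\mathrm{Ent}(Y)$.

If $Y(\epsilon')=Y(\epsilon)$, then (5) gives

$$2\{T(\epsilon')-T(\epsilon)\}=\sum_{l\in B}y_la_l+\sum_{j\notin O_K}z_ja_j,\qquad|y_l|\le\tau,\quad|z|\le\tau\sqrt d.$$

The first sum has seminorm at most $d\tau r$. Since $\mathcal B_T\subset U_K$, (5) bounds the seminorm of the second by $\tau\sqrt{dK}\le d\tau r$. The claim follows from $d\tau r=1/(3m)$. □

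*Proof of Proposition 4.1.* For $1\le\gamma\le2$ and $s=\pm1$ define

$$f_j(y,s)=\tfrac12\max\big\{H(T(\epsilon'),T(\epsilon')+s\beta\gamma a_j)^2:Y(\epsilon')=y\big\}\in[0,1].$$

Clearly $J(-\beta\gamma)\le2\mathrm E\sum_jf_j(Y,\epsilon_j)$. Lemmas 4.1 and 4.4 give

$$f_j(Y,-\epsilon_j)\lesssim H(T,T-\gamma\epsilon_ja_j)^2+\frac{\min(1,\|a_j\|_T^2)}{d^2K}.$$

By (7) and Lemma 2.3 (ii),

$$J(-\beta\gamma)\lesssim J(\gamma)+J(1)+d\log(2d). \tag{9}$$

The point $T-\epsilon_ja_j$ is the value of $T$ after reversing $\epsilon_j$. The triangle inequality through this point gives $J(1+\beta)\le2J(1)+2J(-\beta)$. Apply (9) first with $\gamma=1$ and then with $\gamma=1+\beta$. Since $\beta(1+\beta)=1$, the proposition follows. □

### 4.2 Bounding the Bayes risk

To bound $J(1)$ we use an offset Rademacher inequality, in the sense of Liang, Rakhlin and Sridharan [14]. The use of a bounded odd function of a log likelihood ratio follows [1].

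**Lemma 4.5.** *Let $u$ be a random vector with finitely many values, jointly distributed with $\epsilon$, and let $V=\sum_jg(u\cdot a_j)^2$. For $0<s\le1$,*

$$\mathrm E\sum_j\epsilon_jg(u\cdot a_j)\le s\,\mathrm EV+c_s\,d\log(2d),$$

*where $c_s$ depends only on $s$.*

*Proof.* In this proof let $K=\lfloor V\rfloor+1$ and $m=d^2K$, so that $u\in U_K$. For $j\in O_K$ let $Y_j$ be $g(u\cdot a_j)$ rounded toward zero to a multiple of $1/m$. Put $Y_j=0$ for the other $j$. Given $K$, the vector $Y$ is determined by the signs of at most $2m^2$ affine functions of $u$. Hence $\mathrm{Ent}(Y)\lesssim d\,\mathrm E\log(2dK)$. Also $|Y|^2\le K$, and by (5),

$$\sum_j\epsilon_jg(u\cdot a_j)\le1+\epsilon\cdot Y+|\xi_K|\sqrt K\le1+\epsilon\cdot Y+\frac{sK}4+\frac{|\xi_K|^2}s.$$

Lemma 2.3 (i), with $X_y=s\,\epsilon\cdot y/2-s^2|y|^2/8$, gives $\mathrm E\,\epsilon\cdot Y\le s\mathrm EK/4+2\,\mathrm{Ent}(Y)/s$. With Lemma 2.4, the required expectation is therefore at most

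$$1+\frac s2\mathrm EK+\frac cs\,d\,\mathrm E\log(2dK)$$

for an absolute $c$. Now use $d\log K\le\eta K+d\log(d/\eta)$ with $\eta=s^2/(2c)$. □

*Proof of Theorem 4.1.* By Lemma 2.1 it suffices to bound the Bayes risk $\mathrm B(\pi)$ of a finitely supported prior $\pi$. Take $d\nu=e^{-\lambda_\theta^+}d\pi$.

Draw $\theta$ from $\pi$ and write $\lambda=\lambda_\theta$. Draw a Poisson table with mean $2\lambda$, list the design vectors of its observations as $a_1,\dots,a_n$, and attach independent signs $\epsilon_j$. Let $x$ and $x'$ count the observations with positive and negative signs. Given $\theta$, they are independent Poisson tables with mean $\lambda$. The posterior given $x$ is $\pi_T$, where

$$T=\sum_ix(i)a(i)=\tfrac12\sum_ja_j+\tfrac12\sum_j\epsilon_ja_j.$$

The preceding results apply conditionally on $\theta$ and the list. Write $\bar J(\gamma)$ for the expectation of $J(\gamma)$.

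The Bayes estimator is $1/\mathrm E[\lambda(i)^{-1}\mid x]$. With $a=a(i)$, its posterior loss in cell $i$ is

$$\mathrm E[\lambda(i)\mid x]-\frac1{\mathrm E[\lambda(i)^{-1}\mid x]}=\mathrm E[\lambda(i)\mid x]\left\{1-\frac{Z(T)^2}{Z(T-a)Z(T+a)}\right\}.$$

The ratio in braces is $\rho(\pi_{T-a},\pi_{T+a})^2$. By (3), the triangle inequality and Proposition 4.1,

$$\mathrm B(\pi)\le\mathrm E\sum_ix'(i)H(T-a(i),T+a(i))^2\le2\bar J(1)+2\bar J(-1)\lesssim\bar J(1)+d\log(2d). \tag{10}$$

The Poisson identity $\mathrm E[x(i)f(x)]=\mathrm E[\lambda(i)f(x+e_i)]$ shows that $\bar J(1)=2D$, where

$$D=\mathrm E\sum_i\lambda(i)H(T,T+a(i))^2=\mathrm E\sum_ix(i)H(T,T-a(i))^2.$$

Draw $\theta'$ from $\pi_T$, independently of everything else given $x$. Put $\lambda'=\lambda_{\theta'}$, $u=\theta'-\theta$, $g_i=g(u\cdot a(i))$ and

$$\Delta=\mathrm E\sum_i(\lambda'(i)-\lambda(i))g_i<\infty.$$

We have $\rho(\pi_T,\pi_{T+a(i)})^2=\mathrm E[\sqrt{\lambda(i)}\mid x]^2/\mathrm E[\lambda(i)\mid x]$. By (3) and $|\tanh(z/4)|\le|g(z)|$,

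$$D\le2\mathrm E\sum_i\mathrm{Var}\big(\sqrt{\lambda(i)}\mid x\big)=\mathrm E\sum_i\big(\sqrt{\lambda'(i)}-\sqrt{\lambda(i)}\big)^2\le\Delta. \tag{11}$$

The variables $\theta$ and $\theta'$ are exchangeable given $x$, and $g$ is odd. Hence $\mathrm E\sum_ix(i)g_i=0$ and $\mathrm E\sum_ix'(i)g_i=\mathrm E\sum_i\lambda(i)g_i=-\Delta/2$. It follows that

$$\Delta=2\mathrm E\sum_j\epsilon_jg(u\cdot a_j). \tag{12}$$

We next bound $V=\sum_i(x(i)+x'(i))g_i^2$. Since $|g(z)|\le4|\tanh(z/2)|$,

$$\mathrm E\sum_ix'(i)g_i^2=\tfrac12\mathrm E\sum_i(\lambda(i)+\lambda'(i))g_i^2\le2\Delta.$$

For the other part, let $W=\log(d\pi_{T-a(i)}/d\pi_T)$, so that $u\cdot a(i)=W(\theta)-W(\theta')$. The inequalities $|g(w-w')|\le|g(w)|+|g(w')|$ and $g(w)^2\le6.5(e^{w/2}-1)^2$ give

$$\mathrm E[g_i^2\mid x]\le26H(T,T-a(i))^2.$$

Thus $\mathrm EV\le26D+2\Delta\le28\Delta$. Lemma 4.5 with $s=1/112$ turns (12) into $\Delta\le\Delta/2+2c_sd\log(2d)$. Together with (10) and (11), this proves the theorem. □

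**Corollary 4.1.** *Let $p_\theta=\exp(\theta\cdot a-\kappa(\theta))$, $\theta\in\Theta\subset\mathbb R^d$, be any exponential family of densities with respect to a $\sigma$-finite measure $\mu$. For every $n\ge1$ there is a nonnegative estimator $\hat p$, based on $n$ independent observations and not necessarily of integral one, such that*

$$\sup_{\theta\in\Theta}\mathrm E\int\frac{(\hat p-p_\theta)^2}{p_\theta}\,d\mu\lesssim\frac{d\log(2d)}n.$$

*Proof.* The proofs of Lemma 2.1 and Theorem 4.1 apply to Poisson processes with finite log-linear intensities. Sums over cells become integrals, the Poisson identity becomes Mecke's formula, and the list $a_1,a_2,\dots$ is still finite.

The intensities $(n/2)p_\theta$ lie in a log-linear model with $d+1$ parameters, so they have an estimator $\hat\lambda$ with risk $\lesssim d\log(2d)$. Draw $N\sim\mathrm{Po}(n/2)$. If $N\le n$, apply $2\hat\lambda/n$ to the first $N$ observations. Otherwise return $0$, which has loss $1$ and occurs with probability at most $2/n$. Averaging the estimator over $N$ does not increase its risk. □

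**Remark 4.1.** The MLE satisfies no such bound, even for the binary five-cycle, where $d=11$. Code the levels by $\pm1$, and let $2\ell(i)+1$ be the number of edges whose endpoints agree. The means $\lambda=e^{-s\ell}$ belong to the model.

The ten cells with $\ell=0$ are the rotations of $\pm(1,1,-1,1,-1)$. Their design vectors are independent, because the circulants generated by $(1,1,-1,1,-1)$ and $(1,-1,-1,-1,-1)$ are nonsingular. Consider the table with one observation in each of these cells and one in a cell with $\ell=1$. Its sufficient statistic is interior to the cone generated by the design vectors, so its MLE is positive in every cell. As $s\to\infty$, this table has probability of order $e^{-s}$ and loss of order $e^{2s}$ in the cells with $\ell=2$. The risk is therefore unbounded.

## 5 Graphical models with superlinear minimax risk

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $d$, some graphical model of dimension at most $d$, with cliques of at most three vertices, has*

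$$\mathrm R^*\ge c\,d\log\log d.$$

The construction uses many blocks, each with $M$ cells and only about $M/\log M$ parameters of its own. Some shared parameters can make any one mean nearly zero, while shifting the other means very slightly. We choose priors on the parameters of the blocks which conceal these slight shifts. An estimator must then be small in almost every empty cell. Comparing two priors with nearly equal marginals is a standard method; see Lepski, Nemirovski and Spokoiny [13].

Two lemmas describe one block. Let $M$ be large, and put

$$m=\lceil60M/\log_2M\rceil\le M,\qquad\mathcal X=\{x\in\mathbb Z_+^M:x^+\le10M\}.$$

Then $|\mathcal X|=\binom{11M}M\le30^M$. The first lemma is the coin-weighing argument of Erdős and Rényi [5].

**Lemma 5.1.** *For large $M$ there is a matrix $B\in\{0,1\}^{m\times M}$ which is injective on $\mathcal X$.*

*Proof.* Choose $B$ uniformly at random. If $z$ has $r\ge1$ nonzero entries, the inequality of Erdős [4] states that a row is orthogonal to $z$ with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le\min(1/2,r^{-1/2})$. Split the nonzero differences of elements of $\mathcal X$ according to whether $r\le\sqrt M$. The probability that $B$ annihilates one of them is at most

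$$\{M(20M+1)\}^{\sqrt M}2^{-m}+900^MM^{-m/4},$$

which tends to zero. □

Fix such a $B$. For $k_0\in\{1,\dots,M\}$ and $w\ge0$, consider the block model

$$\lambda(k)=\exp\Big(-\sum_{l=1}^mB_{lk}s_l-w1\{k=k_0\}\Big),\qquad s\in(0,\infty)^m. \tag{13}$$

For a nonzero finite measure $\nu$ on $(0,\infty)^m$, the prior proportional to $e^{\lambda^+}\nu$ is proper, because $\lambda^+\le M$. The marginal probability of $x$ is then proportional to

$$\frac{e^{-wx(k_0)}\,\hat\nu(Bx)}{\prod_kx(k)!},\qquad\hat\nu(t)=\int e^{-s\cdot t}d\nu(s). \tag{14}$$

Let $\nu_0$ be the product of $m$ exponential distributions with rate $b=M^3$. Denote the prior and the marginal for $\nu=\nu_0$ and $w=0$ by $\Pi_0$ and $Q_0$.

**Lemma 5.2.** *For large $M$, every $k_0$ and every $0\le w\le e^{-M^6}$, the model (13) has a prior whose marginal $Q_w$ satisfies $H(Q_0,Q_w)^2\le e^{-M}w^2$.*

*Proof.* For $r\in\{0,\dots,10M\}$ and $t\ge0$ define

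$$D_r(t)=\prod_{\substack{0\le r'\le10M\\ r'\ne r}}\cos\left(\frac\pi2\cdot\frac{\log(b+t)-\log(b+r)}{\log(b+r')-\log(b+r)}\right).$$

Then $|D_r|\le1$ everywhere, and $D_r(t)=1\{t=r\}$ on $\{0,\dots,10M\}$. Write $\mathrm i=\sqrt{-1}$. Expanding the cosines shows that $D_r$ is an average of functions $e^{\mathrm i\psi}(b+t)^{-\mathrm i\zeta}$, with $\psi$ and $\zeta$ real and $|\zeta|\le5\pi M(b+10M)\le16M^4$. Moreover,

$$\int_0^\infty\frac{s^{\mathrm i\zeta}}{\Gamma(1+\mathrm i\zeta)}\,e^{-st}\,be^{-bs}ds=(b+t)^{-\mathrm i\zeta}\frac b{b+t},\qquad|\Gamma(1+\mathrm i\zeta)|^2=\frac{\pi\zeta}{\sinh\pi\zeta}\ge e^{-\pi|\zeta|}. \tag{15}$$

Define

$$F(t)=\sum_{z\in\mathcal X}(e^{wz(k_0)}-1)\prod_{l=1}^mD_{(Bz)_l}(t_l).$$

By Lemma 5.1, $F(Bx)=e^{wx(k_0)}-1$ on $\mathcal X$. Also $|F|\le20Mw\,30^M$ everywhere. Applying (15) in each coordinate and taking real parts, we find a real function $\varphi$ with

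$$F(t)\hat\nu_0(t)=\int e^{-s\cdot t}\varphi(s)\,d\nu_0(s),\qquad|\varphi|\le20Mw\,30^Me^{26M^5}\le\tfrac12.$$

Take $\nu=(1+\varphi)\nu_0$ in (14). The marginal $Q_w$ is proportional to $fQ_0$, where $f(x)=e^{-wx(k_0)}\{1+F(Bx)\}$. We have $f=1$ on $\mathcal X$ and $|f-1|\le3wx^+30^M$ elsewhere. Under $Q_0$, the total $x^+$ is stochastically smaller than $N\sim\mathrm{Po}(M)$. By (3) and $|\sqrt f-1|\le|f-1|$,

$$H(Q_0,Q_w)^2\le18w^2\,900^M\,\mathrm E[N^2e^{2(N-10M)}]=18w^2\,900^M(e^4M^2+e^2M)\,e^{(e^2-21)M}.$$

Since $\log900+e^2-21<-6$, the lemma follows. □

*Proof of Theorem 5.1.* Let $M=\lfloor(\log d)^{1/7}\rfloor$ and $L=2\log d$. Choose a prime $q$ with

$$\tfrac12\{d/(3m)\}^{1/4}\le q\le\{d/(3m)\}^{1/4},$$

and put $n=\lfloor q/M\rfloor$. For large $d$ we have $L\le3M^7$ and $L/n\le e^{-M^6}$.

*The graph.* Its variables are:

- $f$ and $f'$, whose levels are the $q^2$ affine functions from $\mathbb F_q$ to itself;
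- $k\in\{1,\dots,M\}$ and $v_1,\dots,v_m\in\{0,1\}$;
- $u_\alpha,u'_\alpha\in\mathbb F_q$ for $\alpha=1,\dots,n$.

Join two variables when they lie together in one of the sets

$$\{f,f',v_l\},\quad\{v_l,k\},\quad\{f,u_\alpha\},\quad\{f',u'_\alpha\},\quad\{u_\alpha,u'_{\alpha'},k\},$$

where $l\le m$ and $\alpha,\alpha'\le n$. These sets are exactly the cliques. The dimension is at most

$$2mq^4+2mM+2nq^3+n^2q^2M\le3mq^4\le d.$$

*Reduction to blocks.* Let $\mathcal I_0$ be the set of cells satisfying all the constraints $v_l=B_{lk}$, $u_\alpha=f(\alpha)$ and $u'_\alpha=f'(\alpha)$. It consists of $q^4$ blocks, indexed by $(f,f')$, each with $M$ cells.

Each constraint involves one edge. We may therefore subtract from $\log\lambda$ any multiple of the number of violated constraints. As that multiple grows, the probability of an observation outside $\mathcal I_0$ tends to zero, while the means on $\mathcal I_0$ stay fixed. Given an estimator, evaluate it with zero frequencies outside $\mathcal I_0$ and keep its entries on $\mathcal I_0$. The result is an estimator for the restricted model with no larger maximum risk. It thus suffices to treat $\mathcal I_0$.

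Fix a cell $j=(f_0,f_0',k_0)$. The graphical model contains

$$\log\lambda=-\sum_ls_l(f,f')v_l-\frac L{n^2}\sum_{\alpha,\alpha'}1\{u_\alpha=f_0(\alpha),\ u'_{\alpha'}=f_0'(\alpha'),\ k=k_0\}$$

for arbitrary functions $s_l$. On $\mathcal I_0$, block $(f,f')$ follows (13) with $w=w(f,f')=L\,p(f,f_0)\,p(f',f_0')$. Here $p$ is the proportion of the points $1,\dots,n$ at which two functions agree. Distinct affine functions agree at one point at most. Hence $w=L$ in the block of $j$, $w\le L/n$ in every other block, and

$$\sum_{f,f'}w(f,f')^2=L^2\Big(1+\frac{q-1}n\Big)^2\le9M^2L^2.$$

*Two priors.* Let $P_0$ be the joint law of parameters and data when the term with $L$ is omitted and the blocks have independent priors $\Pi_0$. It does not depend on $j$. Let $P_j$ be the joint law when that term is included and the blocks have the following independent priors. In the block of $j$ use (14) with $\nu=\nu_0$, and in the others use Lemma 5.2.

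The laws of the data outside the block of $j$ under $P_0$ and $P_j$ differ in total variation by at most $3MLe^{-M/2}=o(1)$. In the block of $j$, the marginal under $P_j$ is proportional to $e^{-Lx(j)}Q_0$, so it is at least $Q_0$ on $\{x(j)=0\}$. Thus, uniformly over $j$ and over events $A$ determined by the data,

$$P_0(A\cap\{x(j)=0\})\le P_j(A)+o(1). \tag{16}$$

*The risk.* Let $\hat\lambda$ have maximum risk at most $q^4M\le dM$. Under $P_j$ we have $\lambda(j)\le d^{-2}$, so the event $\hat\lambda(j)\ge1/4$ costs at least $d^2/25$. Its $P_j$-probability is therefore at most $25M/d$. Under $P_0$ all means are at most one, so $P_0(x(j)=0)\ge e^{-1}$. By (16),

$$P_0(\hat\lambda(j)<1/4)\ge e^{-1}-o(1).$$

In a block with $w=0$ we have $0\le M-\lambda^+\le M\sum_ls_l$. The density of $\Pi_0$ with respect to $\nu_0$ is thus at most $(1-Mm/b)^{-1}\le2$, and Markov's inequality gives

$$P_0(\lambda(j)<1/2)\le\frac{2m}{b\log2}=o(1).$$

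For large $d$, each cell therefore satisfies $\hat\lambda(j)<1/4$ and $1/2\le\lambda(j)\le1$ with $P_0$-probability at least $1/3$. On this event it contributes at least $1/16$ to the loss. Hence the maximum risk of $\hat\lambda$ is at least $q^4M/48$. The same bound is trivial for estimators with maximum risk above $q^4M$, and so

$$\mathrm R^*\ge\frac{q^4M}{48}\ge\frac{dM}{48^2m}\ge c\,d\log\log d.\qquad\square$$

**Remark 5.1.** The logarithm in Corollary 4.1 cannot be replaced by a constant either. Suppose the cell probabilities of a graphical model can be estimated with chi-square risk at most $r/n$ for every $n\ge1$. Conditioning on $x^+$ shows that $x^+\hat p$ has risk at most $2r+2$ under (2). For the models of Theorem 5.1, $r$ must therefore be at least of order $d\log\log d$.
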